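# EMPIRICAL SIMILARITY AND THE SURVIVAL OF ARBITRARY DISTINCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cases are drawn independently from a fixed distribution on a compact space. Each receives a binary decision whose probability is a smooth increasing function of the similarity-weighted frequency of earlier decisions, as in the discrete model of Gilboa, Lieberman, and Schmeidler (2006). We prove that, for every continuous, positive, and symmetric similarity function, assessments converge almost surely to a stable convention. We then ask whether the convention can depend on irrelevant traits: bounded characteristics that are independent of the merits of a case and act only through a separate factor of the similarity function. For one trait and exponential similarity, such dependence is excluded for all response functions if and only if expected similarity is log-concave in the trait. For two or more traits, and a similarity that depends on weighted Euclidean distance and decays at least exponentially, it is excluded for all response functions and all log-concave trait densities if and only if the similarity is Gaussian.

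## I. Introduction

### A. Motivation

PEOPLE who decide by analogy also create the precedents that their successors will consult. Three situations illustrate the problem that this raises.

1. A court rules on claims in the light of similar cases. Its early rulings happened to favor older claimants, although age has no bearing on the merits. Judges regard claimants of like age as similar, and the pattern is copied.
2. A lender compares each application with those it has already handled. By chance, its first refusals were concentrated in one part of a city. Location now helps to predict its decisions.
3. A classifier is repeatedly retrained on labels that it produced itself. A boundary that began as an accident becomes part of its evidence.

Two familiar arguments give opposite forecasts. According to the first, a line once drawn reproduces itself, since every decision that respects it adds a precedent in its favor. According to the second, the slippery slope, every decision near the line is a precedent for moving it, so no arbitrary line can hold. When is each argument right?

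### B. Conventions

Gilboa, Lieberman, and Schmeidler (2006), henceforth GLS, axiomatize the assessment

$$z_n(x)=\frac{\sum_{i\le n}s(X_i,x)Y_i}{\sum_{i\le n}s(X_i,x)},\tag{1}$$

where $X_i$ describes case $i$, $Y_i$ is its outcome, and $s$ is a similarity function. In their discrete model the next outcome equals 1 with probability $F(z_n(X_{n+1}))$. Among the response functions $F$ that they propose are the beta distribution functions. They derive the likelihood of the model but do not study its long-run behavior.

We take the cases to be i.i.d. on a compact space, $s$ to be continuous, positive, and symmetric, and $F$ to be smooth and increasing. Theorem 1 shows that $z_n$ then converges uniformly, with probability one, to a self-reproducing assessment, which we call a *convention*. The limit is random, and it is never unstable. There may be a continuum of conventions; no genericity assumption is made.

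### C. Which Distinctions Survive?

We next divide the description of a case into its *merits* and its *traits*. Merits may affect decisions directly. Traits are independent of the merits and enter only through a multiplicative factor of $s$. Any dependence of the limit on the traits is therefore the work of precedent alone.

Take one trait $t$ and the exponential similarity $e^{-\alpha|t-t'|}$ used by GLS. Theorem 2 shows that the trait loses its influence under every response function exactly when its expected similarity to a random case is log-concave in $t$. This holds for all $\alpha$ exactly when the distribution of the trait is log-concave. When the condition fails, a suitable beta response makes it possible for one group of cases to succeed almost always, and another to fail almost always, forever.

With several traits the form of the similarity becomes decisive. Theorem 3 considers functions of weighted Euclidean distance that decay at least exponentially. Among these, the Gaussian functions, and no others, erase arbitrary distinctions under every compactly supported log-concave density and every response function.

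Section II reviews related work. Section III gives the convergence theorem, and sections IV and V give the two characterizations. Section VI discusses their scope. Proofs are in the appendix.

## II. Related Techniques

### A. Empirical Similarity

Lieberman (2010) develops estimation theory for the continuous model of GLS, which is linear in past outcomes. Our subject is the nonlinear discrete model. Exponential similarity was advocated by Shepard (1987) and axiomatized by Billot, Gilboa, and Schmeidler (2008). Its Gaussian rival appears in Nosofsky (1986). Theorem 3 separates the two by their long-run consequences.

### B. Urns and Stochastic Approximation

When $s$ is constant and $F$ does not depend on the case, the model is the urn of Hill, Lane, and Sudderth (1980). Pemantle (1990) proves nonconvergence to unstable points in finite dimension. Benaïm and Faure (2012), the closest antecedent of theorem 1, prove convergence for finite-dimensional cooperative systems. Crimaldi, Louis, and Minelli (2020) study synchronization of finitely many interacting nonlinear urns. Janson, Mailler, and Villemonais (2021) allow infinitely many colors, with linear reinforcement.

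Our question requires both a continuum of cases and a nonlinear response. The proof of theorem 1 borrows the potential of Hopfield (1984), the comparison of coupled urns from Hill et al. (1980), and the distinction between ordered and unordered limit sets from the theory of monotone systems (Hirsch, 1999).

### C. Contagion

Morris (2000) shows that cohesive groups can sustain different actions in a network. Lemma 5 below is a stochastic version of that idea. Steiner and Stewart (2008) study how actions spread across games through similarity-based learning. The main task here is to find conditions under which *no* response function can sustain a distinction.

### D. Diffusion Equations

Casten and Holland (1978) and Matano (1979) prove that a scalar reaction-diffusion equation with Neumann conditions on a convex domain has no stable nonconstant equilibrium. Yanagida (1982) treats variable coefficients in one dimension. We borrow from this literature the idea of testing the stability of a solution with its own gradient. Similarity-weighted averaging is nonlocal, however. Theorem 3 shows that their conclusion carries over to Gaussian similarity, and that for every other similarity in its class it fails on some convex domain of high enough dimension.

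## III. The Limit Convention

### A. The Model

The process starts from a fixed database $(X_i,Y_i)_{i\le n_0}$ in $\Gamma\times\{0,1\}$ that contains both outcomes. For $n\ge n_0$, a case $X_{n+1}$ arrives. Given this case and the past, $Y_{n+1}=1$ with probability $F(z_n(X_{n+1}),X_{n+1})$, and $Y_{n+1}=0$ otherwise. We impose three conditions.

**A1 Cases:** $\Gamma$ is a compact metric space. Each new case is drawn, independently of the past, from a distribution $\mu$ with support $\Gamma$.

**A2 Similarity:** $s:\Gamma\times\Gamma\to(0,\infty)$ is continuous and symmetric.

**A3 Response:** $F:[0,1]\times\Gamma\to[0,1]$ and $f=\partial F/\partial z$ are continuous. The derivative $f(z,x)$ is positive for $0<z<1$ and is Hölder continuous in $z$, uniformly in $x$.

A3 covers the probit, logit, and uniform responses, and the beta responses with both parameters at least 1.

For a function $z:\Gamma\to[0,1]$, write $F(z)$ for the function $x\mapsto F(z(x),x)$, and define $f(z)$ likewise. Set

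$$D(x)=\int s(y,x)\,\mu(dy),\qquad Pv(x)=\frac{1}{D(x)}\int s(y,x)v(y)\,\mu(dy),$$

$$Tz=P[F(z)],\qquad L_zv=P[f(z)v].$$

A *convention* is a continuous $z:\Gamma\to[0,1]$ with $Tz=z$. Inequalities between functions, including strict ones, are understood to hold at every point. A convention is *unstable* if $L_z\varphi>\varphi$ for some continuous $\varphi>0$, and *stable* otherwise. It is *strictly stable* if $L_z\varphi<\varphi$ for some continuous $\varphi>0$.

**Theorem 1.** Under A1–A3, with probability one, $z_n$ converges uniformly to a stable convention $z_\infty$. Furthermore, each strictly stable convention with values in $(0,1)$ is the limit with positive probability.

### B. Discussion

Near an unstable convention, reversing one decision would cause other decisions to be reversed, and these would cause still others. The number of reversals among the first $n$ cases would grow faster than $n$, which is impossible. This counting argument does not depend on the dimension of the system or on conventions being isolated.

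If $f<1$ everywhere, as for the standard probit and logit responses, $T$ is a contraction and the convention is unique. The questions that follow concern steeper responses, such as a tendency to follow the weighted majority.

## IV. A Single Trait

### A. Merits and Traits

Write a case as $x=(a,t)$, with merits $a\in\Gamma_0$ and traits $t\in\Gamma_1\subset\mathbb R^m$.

**A4 Irrelevance:** $\Gamma=\Gamma_0\times\Gamma_1$ and $\mu=\mu_0\otimes\mu_1$. The similarity is $s_0(a,a')s_1(t,t')$, and $F(z,x)$ does not depend on $t$.

When $\Gamma_0$ is a single point we speak of the model *without merits*. This is the specification of GLS.

Fix $\mu_1$ and $s_1$. The traits *wash out* if $z_\infty$ is almost surely a function of $a$ alone, for every initial database and every $\Gamma_0,\mu_0,s_0,F$ consistent with A1–A4.

The traits *can be entrenched* if there are sets $A,B\subset\Gamma_1$ of positive probability with the following property. For every $\epsilon>0$ there is a beta response such that, in the model without merits and from any initial database, the event

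$$F(z_\infty)\ge1-\epsilon\ \text{ on }A,\qquad F(z_\infty)\le\epsilon\ \text{ on }B$$

has positive probability.

**Theorem 2.** Let $\mu_1$ be any compactly supported distribution on $\mathbb R$, and let $s_1(t,t')=e^{-\alpha|t-t'|}$ with $\alpha>0$. Statements (i) and (ii) are equivalent.

(i) The trait washes out.

(ii) The function $D_1(t)=\int e^{-\alpha|t-t'|}\mu_1(dt')$ is log-concave on $\mathbb R$.

If (ii) fails, the trait can be entrenched. Furthermore, (ii) holds for every $\alpha>0$ if and only if $\mu_1$ is a point mass or has a log-concave density.

### B. Discussion

Let $G(t)$ be the share of the similarity weight at $t$ that comes from cases above $t$. The proof shows that $(\log D_1)'=\alpha(2G-1)$. Suppose that cases above some line succeed. Then $G$ measures the support for success at the line itself. If $G$ is decreasing, lowering the line strengthens the argument for lowering it again. If $G$ increases somewhere, a displaced line can be pushed back. The theorem says that this simple test settles the matter for all conventions, however complicated, and whatever role the merits play.

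A trait whose support has a gap violates (ii) for every $\alpha$. Thus a binary trait can be entrenched however small its weight. A uniformly distributed trait washes out however large its weight, and however many precedents initially support the distinction.

The theorem also applies to several independent traits with similarity $\exp(-\sum_j\alpha_j|t^j-t'^j|)$. One treats each trait in turn and counts the others among the merits.

## V. Several Traits

GLS measure distance by $d_w(t,t')=[\sum_j w_j(t^j-t'^j)^2]^{1/2}$. In this section the traits may be correlated with one another.

**Theorem 3.** Let $m\ge2$ and $w_1,\dots,w_m>0$. Let $s_1=k(d_w)$, where $k$ is continuous and $0<k(r)\le Ce^{-\gamma r}$ for some $C,\gamma>0$. Statements (i) and (ii) are equivalent.

(i) The traits wash out for every $\mu_1$ with compact support and a log-concave density.

(ii) $k(r)=c_1e^{-c_2r^2}$ for some $c_1,c_2>0$.

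If (ii) fails, the traits can be entrenched for some $\mu_1$ of the kind described in (i). If in addition $m$ is large enough, depending on $k$, this $\mu_1$ can be taken to be uniform on a convex polytope.

The counterexample is a long trapezoid whose density rises slowly along its length. The rising density pushes a transverse boundary with a force proportional to the mean lengthwise distance between a case and its precedents. Under Gaussian similarity this distance does not depend on the width of the trapezoid. Under any other it does. The force then varies along the trapezoid, and a suitable response traps the boundary.

## VI. Concluding Remarks

These results bear on the meaning of the estimated weights. Suppose that the traits wash out, and that an observer computes equation (1) with the wrong similarity $s_0s_1'$, where $s_1'$ is continuous and positive. By the martingale strong law, the result converges to $\int s_0s_1'F(z_\infty)\,d\mu/\int s_0s_1'\,d\mu$. The trait factor cancels, leaving $z_\infty$. Hence a trait may weigh heavily in every judgment of similarity and yet leave no trace in the limiting fitted probabilities.

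The theorems are asymptotic. Assessments move on the time scale $\log n$, so a distinction that must disappear may last a long time. We have not treated unbounded traits, asymmetric similarity, or responses that change over time. The second similarity proposed by GLS, $1/(1+d_w)$, is covered by theorem 1 but not by theorems 2 and 3.

## APPENDIX

### Proofs

Write $\|\cdot\|$ for the supremum norm, $\mathcal F_n$ for the history up to $n$, and $D_n(x)=n^{-1}\sum_{i\le n}s(X_i,x)$ for $n\ge n_0$. We generate outcomes by $Y_{n+1}=1\{U_{n+1}\le F(z_n)(X_{n+1})\}$, with independent $U_i$ uniform on $(0,1)$.

Put $\kappa=(\min s/\max s)^2$. For bounded measurable $v\ge0$,

$$\min Pv\ge\kappa\max Pv,\tag{A-1}$$

and $Pv>0$ unless $v=0$ almost everywhere. The map $T$ preserves order. The operator $P$ maps bounded sets to equicontinuous sets, so the set $\mathcal E$ of conventions is compact.

Let $f[z,z']=\int_0^1f(z+\tau(z'-z))\,d\tau$. Any two conventions satisfy

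$$z'-z=P\big(f[z,z'](z'-z)\big).\tag{A-2}$$

In particular, for conventions,

$$z\le z'\quad\text{implies}\quad z'-z\ge\kappa\|z'-z\|.\tag{A-3}$$

Two functions are *comparable* if one is everywhere at least as large as the other.

**Lemma 1.** From any nonempty initial database, even one with a single kind of outcome, the following hold almost surely.

(a) $\|D_n-D\|\to0$, and there are continuous $\bar z_n:\Gamma\to[0,1]$ with $\|z_n-\bar z_n\|\to0$ and

$$\bar z_{n+1}=\frac{n\bar z_n+T\bar z_n}{n+1}+r_n,\qquad \sum_n\|r_n\|<\infty.\tag{A-4}$$

(b) The sequence $(z_n)$ is relatively compact, and its set $\Omega$ of limit points is a compact connected subset of $\mathcal E$.

(c) For every integer $b$, $\max_{n\le i\le bn}\|z_i-z_n\|\to0$.

PROOF: Define $\bar z_n=n^{-1}(n_0z_{n_0}+\sum_{i=n_0}^{n-1}Tz_i)$. We have $E[s(X_{i+1},x)Y_{i+1}\mid\mathcal F_i]=D(x)Tz_i(x)$. Hence, up to terms of order $1/n$, both $D_nz_n-D\bar z_n$ and $D_n-D$ are, at each $x$, averages of bounded martingale differences. They tend to zero almost surely, and $E|z_n(x)-\bar z_n(x)|=O(n^{-1/2})$ uniformly in $x$. All these sequences are equicontinuous, so the almost sure convergence is uniform.

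Equation (A-4) holds with $r_n=(Tz_n-T\bar z_n)/(n+1)$. Since $\|Tz_n-T\bar z_n\|$ is at most a constant times $\int|z_n-\bar z_n|\,d\mu$, we get $E\|r_n\|=O(n^{-3/2})$. This proves (a).

Equicontinuity and $\|\bar z_{n+1}-\bar z_n\|\le1/n$ imply that $\Omega$ is nonempty, compact, and connected. Define

$$H(z)=\int\Big[\int_0^{z(x)}\tau f(\tau,x)\,d\tau-\tfrac12F(z)(x)\,Tz(x)\Big]D(x)\,\mu(dx),$$

$$Q(z)=\int f(z)(Tz-z)^2D\,d\mu.$$

By the symmetry of $s$, the derivative of $H$ in direction $v$ is $\int f(z)(z-Tz)vD\,d\mu$. If $\beta\in(0,1]$ is the Hölder exponent in A3, then

$$H(\bar z_{n+1})-H(\bar z_n)=-\frac{Q(\bar z_n)}{n+1}+O(\|r_n\|+n^{-1-\beta}).$$

Since $H$ is bounded, $\sum Q(\bar z_n)/n<\infty$. The function $Q$ is uniformly continuous. Thus for each $\epsilon>0$ there is $\delta>0$ such that $Q(\bar z_n)>2\epsilon$ forces $Q(\bar z_i)>\epsilon$ for $n\le i\le(1+\delta)n$. Convergence of the series allows this only finitely often, so $Q$ vanishes on $\Omega$.

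Each $z\in\Omega$ is a limit of functions $Pv$ with $0\le v\le1$. Applying (A-1) to $v$ and $1-v$ shows that $z\equiv0$, or $z\equiv1$, or $0<z<1$. In the last case $Q(z)=0$ gives $Tz=z$. If $z\equiv0$, the inequality $\bar z_n\ge(1-n_0/n)T0$ gives $T0=0$. The case $z\equiv1$ is symmetric. This proves (b).

It follows that $\|T\bar z_n-\bar z_n\|\to0$, and summing (A-4) gives (c). ∎

**Lemma 2.** A stable convention has a neighborhood in which any two conventions are comparable. An unstable convention has a neighborhood in which no two distinct conventions are comparable.

PROOF: Suppose that incomparable conventions $e_j,e_j'$ both tend to $z$. By (A-2), the functions $(e_j'-e_j)/\|e_j'-e_j\|$ are equicontinuous. A limit point $v$ satisfies $v=L_zv$, $\|v\|=1$, and $\min v\le0\le\max v$. The function $f(z)v$ must take both signs, since otherwise $v$ would be zero or of one strict sign. Hence $\varphi:=L_z|v|>|v|$, and $L_z\varphi-\varphi=L_z(\varphi-|v|)>0$. So $z$ is unstable.

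Now let $L_z\varphi>\varphi>0$. For conventions $e,e'$ near $z$ we have $P(f[e,e']\varphi)>\varphi$. If $e\le e'$ and $e\ne e'$, then $c=\min[(e'-e)/\varphi]$ is positive by (A-3). Equation (A-2) gives $e'-e>c\varphi$, contradicting the definition of $c$. ∎

**Lemma 3.** Let $\mathcal C$ be a compact set of unstable conventions, no two of which are comparable. Then the event $E^*=\{\operatorname{dist}(z_n,\mathcal C)\to0\}$ has probability zero.

PROOF: Suppose not. We first construct two copies of the process, marked $+$ and $-$, that both satisfy $E^*$ with positive probability. Their initial databases will have the same cases and outcomes $Y_i^+\ge Y_i^-$, with at least one strict inequality. Afterwards they use the same $(X_i,U_i)$.

If $0\in\mathcal C$, then $\mathcal C=\{0\}$ and $F(0,\cdot)=0$. Take the original process as the upper copy and the process with all outcomes zero as the lower copy. The case $1\in\mathcal C$ is symmetric.

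Otherwise all members of $\mathcal C$ take values in $(0,1)$. By compactness there is $\epsilon>0$ such that, on $E^*$, eventually $\epsilon\le F(z_n)\le1-\epsilon$. By Lévy's zero-one law, some database satisfies these bounds and gives $E^*$ conditional probability above $1-\epsilon/2$. Append to it a case drawn from $\mu$, with outcome 1 in the upper copy and 0 in the lower copy. The law of each copy is at most $1/\epsilon$ times the law of the true continuation. Each therefore violates $E^*$ with probability below $1/2$, which completes the construction.

Let $E'$ be the event that both copies satisfy $E^*$. By induction, $\Delta_i=Y_i^+-Y_i^-\ge0$ for all $i$. On $E'$, every limit point of $(z_n^-,z_n^+)$ is an ordered pair in $\mathcal C$, so $\|z_n^+-z_n^-\|\to0$.

For continuous $\varphi>0$, put

$$N_n=\sum_{i\le n}\Delta_i,\qquad W_n=\sum_{i\le n}\Delta_i\,(D\varphi)(X_i),\qquad \rho_n=f[z_n^-,z_n^+]\,\frac{D}{D_n}.$$

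Then $1\le N_n\le n$. Equation (1) and the symmetry of $s$ give

$$E(W_{n+1}-W_n\mid\mathcal F_n)=\frac1n\sum_{i\le n}\Delta_iD(X_i)\,P(\rho_n\varphi)(X_i).\tag{A-5}$$

By compactness of $\mathcal C$, there are $\lambda>1$, $\delta>0$, and a finite set $\Phi$ of positive continuous functions with the following property. For each $z\in\mathcal C$, some $\varphi\in\Phi$ satisfies $P(\rho\varphi)\ge\lambda\varphi$ for all $\rho$ with $\|\rho-f(z)\|\le\delta$.

Call $\varphi$ *good at $n$* if $P(\rho_n\varphi)\ge\lambda\varphi$. In that case (A-5) is at least $\lambda W_n/n$. By lemma 1, almost surely on $E'$, for every $b$ and all large $n$ some member of $\Phi$ is good throughout $[n,bn)$. In particular, $\Pr(\Delta_{n+1}=1\mid\mathcal F_n)$ is eventually at least a constant times $1/n$. The conditional Borel–Cantelli lemma gives $N_n\to\infty$ almost surely on $E'$.

Fix $\lambda'\in(1,\lambda)$. There is $N^*$ such that, if $N_n\ge N^*$ and $\varphi\in\Phi$ is good at $n$, then

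$$E\Big(\frac1{W_{n+1}}\Bigm|\mathcal F_n\Big)\le\frac1{W_n}\Big(1-\frac\lambda n\,\frac{W_n}{W_n+\|D\varphi\|}\Big)\le\frac{e^{-\lambda'/n}}{W_n}.$$

Let $E_n\in\mathcal F_{bn}$ be the event that $N_n\ge N^*$ and some member of $\Phi$ is good throughout $[n,bn)$. Iterate the last inequality for each $\varphi$, on the event that it has remained good, and sum over $\Phi$. This yields

$$E\Big(\frac{1_{E_n}}{N_{bn}}\Bigm|\mathcal F_n\Big)\le\frac{C_0b^{-\lambda'}}{N_n},\qquad C_0=\sum_{\varphi\in\Phi}\frac{\max D\varphi}{\min D\varphi}.$$

Choose $b$ so that $C_0b^{-\lambda'}\le1/(2b)$. Iterating again and using $N_{b^jn}\le b^jn$, we obtain

$$\Pr(E_n\cap E_{bn}\cap\dots\cap E_{b^{j-1}n})\le n2^{-j}.$$

Thus the probability that $E_n$ holds for all large $n$ is zero. But this happens almost surely on $E'$, a contradiction. ∎

**Lemma 4.** Let $g\le h$ be measurable functions from $\Gamma$ to $[0,1]$ with $\inf(Tg-g)>0$ and $\inf(h-Th)>0$. With positive probability, $g\le z_n\le h$ for all large $n$.

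PROOF: For $i>n_0$ put $Y_i^g=1\{U_i\le F(g)(X_i)\}$, and for $i\le n_0$ put $Y_i^g=Y_i$. Define $Y_i^h$ likewise. By the strong law and equicontinuity, the corresponding weighted frequencies $z_n^g,z_n^h$ converge uniformly to $Tg,Th$. So for some $N$, with positive probability, $z_n^g\ge g$ and $z_n^h\le h$ for all $n\ge N$.

Consider the process that uses the outcomes $Y_i^g$ up to time $N$ and follows the model thereafter. On the event just described, induction gives $Y_i^g\le Y_i\le Y_i^h$ for all $i$, and $g\le z_n\le h$ for $n\ge N$. In the true process both outcomes always have positive conditional probability, because the initial database contains both. Hence the law of the modified sequence of cases and outcomes is absolutely continuous with respect to the true law. ∎

PROOF OF THEOREM 1: The set $\mathcal U$ of unstable conventions is open in $\mathcal E$.

*The event $\Omega\subset\mathcal U$ is null.* On this event $\Omega$ lies in one of the countably many compact sets $\mathcal K=\{z\in\mathcal E:\operatorname{dist}(z,\mathcal E\setminus\mathcal U)\ge1/j\}$. Fix one of them. By lemma 2, compactness, and (A-3), there is $\delta>0$ such that distinct $z\le z'$ in $\mathcal K$ satisfy $z'-z\ge\delta$.

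Call two members of $\mathcal K$ equivalent if a finite chain in $\mathcal K$ with steps shorter than $\delta$ joins them. There are finitely many classes. They are compact and at least $\delta$ apart, so $\Omega$ lies in one class.

No class contains distinct comparable members. Indeed, if $z<z'$ and $z''\in\mathcal K$ satisfies $\|z''-z'\|<\delta$, then $z<z''$. Following a chain from $z'$ to $z$ would give $z<z$. Lemma 3 now applies to each class.

*Convergence.* Almost surely, then, $\Omega$ contains a stable convention. Suppose that $\Omega$ has more than one point. Being connected, it has no isolated points. By lemma 2, no member of $\Omega$ close to a stable member can be unstable. The stable members thus form an open and closed subset of $\Omega$, so all members are stable.

A compact connected metric space with more than one point contains arbitrarily small compact connected subsets with more than one point (Nadler, 1992, chapter V). By lemma 2, $\Omega$ contains such a subset that is totally ordered. Fix $x_0\in\Gamma$. By (A-3) we may write this subset as $\{e_\tau:\tau_0\le\tau\le\tau_1\}$, where $\tau_0<\tau_1$, $e_\tau(x_0)=\tau$, and $e_{\tau'}\ge e_\tau+\kappa(\tau'-\tau)$ for $\tau'\ge\tau$.

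Put $\epsilon=(\tau_1-\tau_0)/3$. Since $e_{\tau_0}\in\Omega$, there is $n$ with $\bar z_n\le e_{\tau_0+\epsilon}$ and $\sum_{i\ge n}\|r_i\|<\kappa\epsilon$. By (A-4), $\bar z_i\le e_\tau$ implies

$$\bar z_{i+1}\le e_\tau+\|r_i\|\le e_{\tau+\|r_i\|/\kappa},$$

as long as the last index is at most $\tau_1$. Therefore $\bar z_i\le e_{\tau_0+2\epsilon}$ for all $i\ge n$. This contradicts $e_{\tau_1}\in\Omega$. So $\Omega$ is a single stable convention.

*Attainability.* Let $0<z<1$ be a convention with $L_z\varphi<\varphi$ and $\varphi>0$. For small $\epsilon$, lemma 4 applies to $g=z-\epsilon\varphi$ and $h=z+\epsilon\varphi$. Moreover, $P(f[z,z']\varphi)<\varphi$ for every convention $z'$ between $g$ and $h$. If $c=\max(|z'-z|/\varphi)$ were positive, (A-2) would give $|z'-z|<c\varphi$. Hence $z'=z$, and $z$ is the limit with positive probability. ∎

**Lemma 5.** In the model without merits, suppose that disjoint nonempty measurable sets $A,B$ satisfy

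$$\inf_AP1_A+\inf_BP1_B>1.\tag{A-6}$$

Then the traits can be entrenched.

PROOF: Call the two infima $p$ and $q$. Both are positive, so $A$ and $B$ have positive probability, and $P1_A$ and $P1_B$ are bounded away from zero on $\Gamma$. Choose $1-q<\theta_0<\theta_1<p$. Take $\epsilon$ small enough that $(1-\epsilon)p>\theta_1$ and $(1-\epsilon)q>1-\theta_0$. A beta distribution with mean in $(\theta_0,\theta_1)$ and large parameters has $F(\theta_0)\le\epsilon$ and $F(\theta_1)\ge1-\epsilon$.

Put $g=\theta_11_A$ and $h=1-(1-\theta_0)1_B$. Then $g\le h$, $Tg\ge(1-\epsilon)P1_A$, and $1-Th\ge(1-\epsilon)P1_B$. Lemma 4 applies and gives $g\le z_\infty\le h$ with positive probability. ∎

Below, $P_1$ is the operator $P$ built from $\mu_1$ and $s_1$. Under A4, $P$ acts by applying $P_1$ to the traits and then averaging over the merits with weights that do not depend on $t$. A convention that depends on $t$ takes values in $(0,1)$, by (A-1), so it has $f(z)>0$.

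PROOF OF THEOREM 2: Define

$$S^-(t)=\int_{t'\le t}e^{-\alpha(t-t')}\mu_1(dt'),\qquad S^+(t)=\int_{t'>t}e^{-\alpha(t'-t)}\mu_1(dt').$$

Then $D_1=S^-+S^+$ and $G=S^+/D_1$. As measures, $dS^+=\alpha S^+dt-\mu_1$ and $dS^-=-\alpha S^-dt+\mu_1$. Hence $\log D_1$ is Lipschitz, with right derivative $\alpha(2G-1)$, and

$$dG=\frac{\nu-\mu_1}{D_1},\qquad\text{where}\quad\nu(dt)=\frac{2\alpha S^+(t)S^-(t)}{D_1(t)}\,dt.\tag{A-7}$$

Statement (ii) says that $G$ is nonincreasing.

Let $J_y(t)=P_11_{(y,\infty)}(t)$. This equals $s_1(y,t)S^+(y)/D_1(t)$ for $t\le y$, and $1-s_1(y,t)S^-(y)/D_1(t)$ for $t\ge y$. It is Lipschitz in $t$, with $J_y(y)=G(y)$. For almost every $t$,

$$J_y'(t)=\frac{2\alpha s_1(y,t)}{D_1(t)}\times\begin{cases}S^+(y)\,(1-G(t)),&t<y,\\ S^-(y)\,G(t),&t>y.\end{cases}\tag{A-8}$$

In particular, $J_y$ is nondecreasing.

Suppose that (ii) fails, so that $G(b)<G(c)$ for some $b<c$. The sets $A=\Gamma_1\cap(c,\infty)$ and $B=\Gamma_1\cap(-\infty,b]$ are nonempty, because $G(c)>0$ and $G(b)<1$. We have $P_11_A\ge G(c)$ on $A$ and $P_11_B\ge1-G(b)$ on $B$. By lemma 5 the trait can be entrenched, and (i) fails.

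Suppose that (ii) holds. Since $G$ decreases from 1 to 0, (A-7) gives $\nu\le\mu_1$ and $\nu\ne\mu_1$. The density of $\nu$ is positive between the endpoints of $\Gamma_1$, so $\Gamma_1$ is an interval or a point. Replacing $G(t)$ by $G(y)$ in (A-8) can only increase the right side. Thus

$$0\le J_y'(t)\le\frac{s_1(y,t)}{D_1(t)}\,\frac{d\nu}{dy}.$$

For Lipschitz $u$ on $\Gamma_1$ we have $P_1u(t)=u(\min\Gamma_1)+\int_{\Gamma_1} u'(y)J_y(t)\,dy$. Consequently, for almost every $t$,

$$|(P_1u)'(t)|\le\frac1{D_1(t)}\int s_1(y,t)|u'(y)|\,\nu(dy).\tag{A-9}$$

Let $z$ be a convention that depends on $t$. Since $z=Tz$, it is Lipschitz in $t$, uniformly in $a$, and so is $F(z)$. Define the continuous function

$$\varphi(x)=\frac1{D(x)}\int s(y,x)\,f(z)(y)\,|\partial_tz(y)|\,(\mu_0\otimes\nu)(dy).$$

Apply (A-9) to $F(z)$ for each value of the merits, and average. This gives $|\partial_tz|\le\varphi$ for every $a$ and almost every $t$. Hence $\varphi$ is not identically zero, and so it is positive everywhere. It follows that

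$$\varphi(x)\le\frac1{D(x)}\int s(y,x)\,f(z)(y)\,\varphi(y)\,(\mu_0\otimes\nu)(dy)<L_z\varphi(x),$$

the strict inequality holding because $\mu_1-\nu$ is a nonzero positive measure. Thus $z$ is unstable, and theorem 1 gives (i).

Finally, $\alpha D_1/2$ is the density of the convolution of $\mu_1$ with a Laplace distribution. This convolution tends weakly to $\mu_1$ as $\alpha\to\infty$. The class consisting of point masses and distributions with log-concave densities is closed under convolution and weak limits, which proves the last assertion. ∎

The weak inequality in the next lemma is known; see Carlen, Cordero-Erausquin, and Lieb (2013). We need its strict form.

**Lemma 6.** Let $s_1(t,t')=e^{-|t-t'|^2/2}$, and let $\mu_1$ have compact support and a log-concave density. If $u\in C^1(\mathbb R^m)$ is not constant on $\Gamma_1$, then $|\nabla P_1u|<P_1|\nabla u|$.

PROOF: Fix $t$, and let $V$ have distribution $s_1(y,t)\mu_1(dy)$, normalized. For a unit vector $e$, differentiation gives $e\cdot\nabla P_1u(t)=\operatorname{Cov}(u(V),e\cdot V)$.

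We use two published results. Let $Z,Z'$ be independent standard normal vectors.

First, any distribution with a log-concave density relative to the standard normal distribution is the law of $\Psi(Z)$, where $\Psi$ is 1-Lipschitz and is the gradient of a convex function (Caffarelli, 2000). This applies to $V$.

Second, for Lipschitz $g,h$ and $Z_r=rZ+\sqrt{1-r^2}\,Z'$,

$$\operatorname{Cov}(g(Z),h(Z))=\int_0^1E[\nabla g(Z)\cdot\nabla h(Z_r)]\,dr$$

(see Bobkov, Götze, & Houdré, 2001).

Take $g=u\circ\Psi$ and $h=e\cdot\Psi$. The map $\Psi$ takes values in $\Gamma_1$, and almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$. Thus $|\nabla g|\le|\nabla u|\circ\Psi$ and $|\nabla h|^2\le e\cdot\nabla h\le1$. Since $h$ is bounded, $e\cdot\nabla h$ cannot equal 1 almost everywhere. So $|\nabla h|<1$ on a set of positive measure, and $E(|\nabla h(Z_r)|\mid Z)<1$ for $r<1$.

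Also $E|\nabla u(V)|>0$, because $u$ is not constant on the convex body $\Gamma_1$. The covariance is therefore strictly less than $E|\nabla u(V)|=P_1|\nabla u|(t)$. Choose $e$ in the direction of $\nabla P_1u(t)$. ∎

PROOF OF THEOREM 3: Rescaling the coordinates makes $d_w$ the Euclidean distance and preserves log-concavity.

Assume (ii). After a further rescaling, $s_1$ is proportional to the function in lemma 6. Let $z$ be a convention that depends on $t$. The formula $z=Tz$ extends it to a smooth function of $t\in\mathbb R^m$, and $v=|\nabla_tz|$ is continuous on $\Gamma$. For a set of merits of positive probability, $F(z)$ is not constant in $t\in\Gamma_1$, and lemma 6 applies. For the remaining merits both sides of its inequality vanish. Averaging over the merits gives $v<L_zv$. Then $\varphi=L_zv$ satisfies $L_z\varphi>\varphi>0$. Thus $z$ is unstable, and theorem 1 gives (i).

Now assume that (ii) fails. By lemma 5 it suffices to construct a distribution for which (A-6) holds. We first work in the plane, with coordinates $(u,r)$, and write $K(u,r)=k(\sqrt{u^2+r^2})$.

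*Step 1: Two widths.* Define

$$M_0(r)=\int_{\mathbb R}K(u,r)\,du,\qquad M_1(r)=\int_0^\infty uK(u,r)\,du=\int_{|r|}^\infty\tau k(\tau)\,d\tau,$$

$$\eta(\ell)=\frac{\int_0^\ell\int_0^\ell M_1(r-r')\,dr\,dr'}{\int_0^\ell\int_0^\ell M_0(r-r')\,dr\,dr'},\qquad \ell>0.$$

We claim that $\eta$ is not constant. If it were, clearing the denominator and differentiating twice in $\ell$ would give $M_1=\eta M_0$.

Consider the Abel transform $\mathcal Ag(r)=\int_{\mathbb R}g(\sqrt{u^2+r^2})\,du$ on continuous, exponentially decaying functions on $[0,\infty)$. Polar coordinates give $\mathcal A^2g(r)=2\pi\int_r^\infty\tau g(\tau)\,d\tau$, so $\mathcal A$ is injective. The identity $M_1=\eta M_0$ reads $\mathcal A^2k=2\pi\eta\,\mathcal Ak$. Hence $\mathcal Ak=2\pi\eta k$, and

$$\int_r^\infty\tau k(\tau)\,d\tau=2\pi\eta^2k(r).$$

Differentiation shows that $k$ is Gaussian, contrary to assumption. We can therefore fix widths $\ell_-,\ell_+$ with $\eta(\ell_-)<\eta(\ell_+)$.

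*Step 2: A boundary in an infinite strip.* Fix $\ell$, and put $m_j(r)=\int_0^\ell M_j(r-r')\,dr'$ for $j=0,1$. There is a continuous $h$ on $[0,\ell]$ with

$$\int_0^\ell k(|r-r'|)\,[h(r)-h(r')]\,dr'=\eta(\ell)m_0(r)-m_1(r).\tag{A-10}$$

To see this, let $d(r)=\int_0^\ell k(|r-r'|)\,dr'$, and let $\Pi$ be the Markov operator with transition density $k(|r-r'|)/d(r)$. This density is bounded below, so $\Pi$ is uniformly geometrically ergodic. Its invariant density is proportional to $d$. By the definition of $\eta$, the function $g=(\eta(\ell)m_0-m_1)/d$ has invariant mean zero. Take $h=\sum_{j\ge0}\Pi^jg$.

Give the strip $\mathbb R\times[0,\ell]$ the measure $e^{cu}du\,dr$, with $0<c<\gamma$. This measure is infinite, but the averaging operator $P$ is well defined. Let $A_\ell=\{u\ge ch(r)\}$ and $B_\ell=\{u\le ch(r)\}$. Then

$$P1_{A_\ell}(u,r)=\frac{\int_0^\ell\int_{ch(r')-u}^\infty K(v,r'-r)e^{cv}\,dv\,dr'}{\int_0^\ell\int_{\mathbb R}K(v,r'-r)e^{cv}\,dv\,dr'},$$

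which is increasing in $u$. Let $c\to0$. Uniformly in $r$, the denominator is $m_0(r)+O(c^2)$, and at $u=ch(r)$ the numerator is

$$\tfrac12m_0(r)+c\,m_1(r)+c\int_0^\ell k(|r-r'|)[h(r)-h(r')]\,dr'+o(c).$$

By (A-10), the ratio on the boundary is $\frac12+c\eta(\ell)+o(c)$. Since $P1_{B_\ell}=1-P1_{A_\ell}$, we obtain

$$p_\ell:=\inf_{A_\ell}P1_{A_\ell}=\tfrac12+c\eta(\ell)+o(c),\qquad q_\ell:=\inf_{B_\ell}P1_{B_\ell}=\tfrac12-c\eta(\ell)+o(c).$$

Fix $c$ so small that $p_{\ell_+}+q_{\ell_-}>1$. Let $h_\pm$ be the solutions of (A-10) for the two widths, extended as constants beyond $\ell_\pm$.

*Step 3: Joining the strips.* Give the trapezoid

$$R_N=\big\{(u,r):-\sqrt N\le u\le N+\sqrt N,\ \ 0\le r\le\ell_-+(\ell_+-\ell_-)u/N\big\}$$

the probability density proportional to $e^{cu}$. This density is log-concave. Let $P^N$ be its averaging operator, and put

$$A^N=R_N\cap\{u\ge N+ch_+(r)\},\qquad B^N=R_N\cap\{u\le ch_-(r)\}.$$

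For large $N$ these sets are disjoint and nonempty, and the width of $R_N$ lies between two positive constants. For $(u,r)\in R_N$, the normalizing integral

$$\int_{R_N}K(u'-u,r'-r)\,e^{c(u'-u)}\,du'\,dr'$$

is then bounded below, uniformly in the point and in $N$. Its integrand is at most $Ce^{-(\gamma-c)|u'-u|}$.

Take any points $(u_N,r_N)\in A^N$. Along a subsequence on which $u_N-N\to\infty$, these bounds give $P^N1_{A^N}(u_N,r_N)\to1$. Along a subsequence on which $(u_N-N,r_N)$ converges, its limit lies in $A_{\ell_+}$. Dominated convergence then shows that $P^N1_{A^N}(u_N,r_N)$ tends to the corresponding value for the strip of width $\ell_+$. Therefore

$$\liminf_N\,\inf_{A^N}P^N1_{A^N}\ge p_{\ell_+}.$$

The same argument at the other end gives $\liminf_N\inf_{B^N}P^N1_{B^N}\ge q_{\ell_-}$. So (A-6) holds for large $N$. Fix such an $N$.

*Step 4: Higher dimensions.* For $m>2$, add independent coordinates that are uniform on $[0,\delta]$, and let membership in the two sets depend only on $(u,r)$. As $\delta\to0$ the similarity converges uniformly to the planar one. The strict inequality (A-6) is therefore preserved for small $\delta$.

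For the last assertion, use instead the uniform distribution on the convex polytope

$$\big\{(u,r,\xi):(u,r)\in R_N,\ \ 0\le\xi_j\le\delta\,[1+cu/(m-2)]\ \text{ for }j=1,\dots,m-2\big\}.$$

Its marginal density in $(u,r)$ is proportional to $[1+cu/(m-2)]^{m-2}$, which tends to $e^{cu}$ uniformly on $R_N$ as $m\to\infty$. Thus (A-6) holds when $m$ is large and $\delta$ is then chosen small. ∎
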